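\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{parskip}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Optimality for Multi-bit Generative Watermarking via a Single Random Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Tian, and Narayanan determined the smallest miss-detection probability of a distortionless watermark with $T$ messages, token distribution $P_X$, and worst-case false-alarm probability at most $\alpha$. It equals $1-\sum_x\min(\alpha/T,P_X(x))$. Both of their optimal schemes rest on an iterative decomposition into $T$-hot vectors, followed by a correction of the marginals. We give a self-contained proof that needs neither step. The messages are represented by $T$ equally spaced, randomly rotated points in the unit interval. Each token is sampled from its usual interval, but is decoded only on an initial part of length at most $\alpha/T$. Both error probabilities are then sums of interval lengths. The proof has no case distinctions, holds for every $T$, and gives a deterministic decoder with at most $2NT$ keys in use for a vocabulary of size $N$.
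\end{abstract}

\section{Introduction}

Text produced by large language models (LLMs) is often hard to tell apart from human writing, and watermarking offers a way to establish where it came from. An inference-time watermark makes the sampled tokens depend on a secret key, and a detector holding the key tests for this dependence. Some methods change the token distribution to do so \cite{kirchenbauer}, whereas distortionless methods preserve it \cite{kuditipudi,christ}. A zero-bit watermark signals only its own presence. A multi-bit watermark also carries a message \cite{yoo,boroujeny}.

The optimal error trade-off in the zero-bit case was found in \cite{bhuang,he2024}. He et al.\ \cite{he2025} formulated the multi-bit problem under a worst-case false-alarm constraint and proved a lower bound on the miss-detection probability. Huang, Tian, and Narayanan \cite{htn} showed that the scheme accompanying this bound does not attain it in general, and supplied two schemes that do. Their Construction A splits the token distribution into three parts, and their Construction B pads it with pseudo-tokens. The latter is the simplest complete proof of which we are aware. A later paper of He et al.\ \cite{he2026} attains the bound with a randomized decoder in a restricted parameter range, and gives a deterministic decoder with a residual error.

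In this work we prove the theorem of \cite{htn} by writing down an optimal scheme directly. The key and the output tokens for all $T$ messages are functions of one uniform random variable, so the marginal constraints hold automatically. The only combinatorial fact needed is that a half-open interval of length at most $1/T$ cannot contain two points that are at least $1/T$ apart.

Several ingredients are borrowed. A randomly shifted, equally spaced grid is the systematic sampling of Madow \cite{madow}. Letting the message select a shift in inverse transform sampling is the mechanism of the steganographic scheme Discop \cite{discop} and of the watermark DISC \cite{boroujeny}. Closest to our argument, Li et al.\ \cite{li} use such a coupling to obtain the optimal probability $\sum_x\min(1/T,P_X(x))$ of attributing a text to one of $T$ users, a result in which no false-alarm constraint is imposed. The representation of a key by its vector of decisions is from \cite{htn}, and the converse is from \cite{he2025}. Our addition is to shorten the intervals used for decoding while keeping those used for sampling. This one change removes all ambiguity between messages, enforces the false-alarm constraint, and meets the converse exactly. None of the cited results is used in the proofs.

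Section~\ref{sec:system} fixes the model, and Section~\ref{sec:main} states the theorem and proves the converse. Section~\ref{sec:construction} gives the construction, which finishes the proof. Section~\ref{sec:discussion} compares it with earlier schemes, and Section~\ref{sec:conclusion} concludes. The appendices prove two supplementary facts about the key set, on which the main theorem does not depend.

Notation: We write $[i:j]=\{i,\ldots,j\}$, and $\Delta(\mathcal{S})$ for the set of distributions on a finite set $\mathcal{S}$. The vocabulary is $\cX=[1:N]$ and the message set is $[1:T]$, with the value $0$ reserved for ``not watermarked.'' The positive integers $N$ and $T$ are arbitrary.

\section{System Description}\label{sec:system}

\subsection{Encoder, Sampler, and Decoder}

The model is that of \cite{he2025,htn}. The designer chooses a finite key set $\cZ$, an encoder, and a decoder.

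\begin{definition}\label{def:encoder}
An encoder $f$ maps a message $m\in[1:T]$ and a distribution $P_X\in\Delta(\cX)$ to a joint distribution $P_m\in\Delta(\cX\times\cZ)$. It is distortionless if $P_1,\ldots,P_T$ all have token marginal $P_X$ and all have the same key marginal, denoted $P_Z$.
\end{definition}

The common key marginal is part of the validity requirement of \cite{htn}, and it may depend on $P_X$. To embed $m$, the sampler draws a token and a key from $P_m$. In unwatermarked text, the token is independent of the key.

\begin{definition}
A decoder is a deterministic function $\gamma:\cX\times\cZ\to[0:T]$.
\end{definition}

\subsection{Decoding Errors}

The miss-detection probability of message $m\in[1:T]$ and the worst-case false-alarm probability are
\begin{align}
\beta_m&=\sum_{x,\zeta}P_m(x,\zeta)\,\ind\{\gamma(x,\zeta)\neq m\},\\
\beta_0^*&=\sup_{Q_X\in\Delta(\cX)}\sum_{x,\zeta}Q_X(x)P_Z(\zeta)\,\ind\{\gamma(x,\zeta)\neq0\}
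=\max_{x\in\cX}\sum_{\zeta}P_Z(\zeta)\,\ind\{\gamma(x,\zeta)\neq0\}.\label{eq:fa}
\end{align}
The last equality holds because a linear function of $Q_X$ is maximized at a point mass.

\section{Main Theorem}\label{sec:main}

Let $\beta^*[\alpha,P_X]$ be the infimum of $\max_{m\in[1:T]}\beta_m$ over all pairs $(f,\gamma)$ with $f$ distortionless and $\beta_0^*\le\alpha$. Throughout, put
\begin{align}
a(x)=\min\left(\tfrac{\alpha}{T},P_X(x)\right).
\end{align}

\begin{theorem}\label{thm:main}
Let $P_X\in\Delta(\cX)$ and $\alpha\in[0,1]$. The infimum above is attained, and
\begin{align}
\beta^*[\alpha,P_X]=1-\sum_{x\in\cX}a(x).
\end{align}
\end{theorem}

This is Theorem~1 of \cite{htn}, where it is stated under the assumptions $T\le N$ and $\alpha<1$. It is the combination of the next two statements.

\begin{theorem}[Converse Bound]\label{thm:converse}
If $f$ is distortionless and $\beta_0^*\le\alpha$, then $\max_{m\in[1:T]}\beta_m\ge1-\sum_xa(x)$.
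\end{theorem}

\begin{theorem}[Achievability]\label{thm:achievability}
Take $\cZ=[0:T]^N$ and $\gamma(x,\zeta)=\zeta_x$. For each $\alpha\in[0,1]$ there is a distortionless encoder such that, for every $P_X$, we have $\beta_0^*\le\alpha$ and $\beta_m=1-\sum_xa(x)$ for all $m\in[1:T]$.
\end{theorem}

Theorem~\ref{thm:converse} is due to He et al.\ \cite{he2025}. We include the averaging argument to keep the paper self-contained.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $c_m(x)=\sum_\zeta P_m(x,\zeta)\ind\{\gamma(x,\zeta)=m\}$, so that $c_m(x)\le P_X(x)$. Since $P_m(x,\zeta)\le P_Z(\zeta)$, equation \eqref{eq:fa} also gives
\[
\sum_{m=1}^Tc_m(x)\le\sum_\zeta P_Z(\zeta)\,\ind\{\gamma(x,\zeta)\ne0\}\le\alpha .
\]
Hence $\frac1T\sum_mc_m(x)\le a(x)$, and
\[
\max_{m\in[1:T]}\beta_m\ge\frac1T\sum_{m=1}^T\beta_m=1-\sum_x\frac1T\sum_{m=1}^Tc_m(x)\ge1-\sum_xa(x).\qedhere
\]
\end{proof}

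\section{Construction: A Rotation Approach}\label{sec:construction}

\subsection{Construction of $P_m$}

Put $s_x=\sum_{y<x}P_X(y)$. Give each token $x$ a \emph{sampling interval} and a \emph{decoding interval},
\begin{align}
I_x=[\,s_x,\ s_x+P_X(x)\,),\qquad J_x=[\,s_x,\ s_x+a(x)\,)\subseteq I_x .
\end{align}
The intervals $I_x$ partition $[0,1)$. Let $U$ be uniform on $[0,1)$, and give message $m\in[1:T]$ the point
\begin{align}
U_m=\left(U+\tfrac{m-1}{T}\right)\bmod 1 .
\end{align}
Each $U_m$ is uniform on $[0,1)$, and any two of these points differ by a nonzero multiple of $1/T$. Since $J_x$ is half-open of length at most $1/T$, it contains at most one of them. We may therefore define tokens $X_1,\ldots,X_T$ and a key $Z=(Z_1,\ldots,Z_N)$ by
\begin{align}\label{eq:scheme}
X_m=x\quad\text{if }U_m\in I_x,\qquad\qquad
Z_x=\begin{cases}m&\text{if }U_m\in J_x,\\ 0&\text{if $J_x$ contains none of the points.}\end{cases}
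\end{align}
Let $P_m$ be the distribution of $(X_m,Z)$. Fig.~\ref{fig:rotation} shows one outcome.

\begin{proof}[Proof of Theorem~\ref{thm:achievability}]
\emph{Marginals.} We have $\Pr(X_m=x)=\Pr(U_m\in I_x)=P_X(x)$, and $Z$ is the same random variable for every $m$. Thus the encoder is distortionless.

\emph{False alarm.} For every token $x$,
\begin{align}\label{eq:fa-exact}
\Pr(\gamma(x,Z)\ne0)=\sum_{m=1}^T\Pr(U_m\in J_x)=T\,a(x)\le\alpha ,
\end{align}
so $\beta_0^*\le\alpha$ by \eqref{eq:fa}.

\emph{Miss detection.} If $U_m\in J_x$ for some $x$, then $X_m=x$ and $Z_x=m$, so $\gamma(X_m,Z)=m$. Otherwise no entry of $Z$ equals $m$, so $\gamma(X_m,Z)\neq m$. As the $J_x$ are disjoint,
\[
\beta_m=1-\sum_x\Pr(U_m\in J_x)=1-\sum_xa(x).\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[x=13cm,y=1cm]
\foreach \lft/\cut/\rgt/\idx in {0/0.1/0.1/1,0.1/0.25/0.25/2,0.25/0.45/0.75/3,0.75/0.95/1/4}{
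  \fill[gray!30] (\lft,0) rectangle (\cut,0.55);
  \draw[thick] (\lft,0) rectangle (\rgt,0.55);
  \node at ({(\lft+\cut)/2},0.27) {$J_{\idx}$};
  \node[below] at ({(\lft+\rgt)/2},0) {$I_{\idx}$};
}
\foreach \loc/\msg in {0.18/1,0.5133/2,0.8467/3}{
  \draw[->,thick] (\loc,1.1) node[above]{$U_{\msg}$} -- (\loc,0.6);
}
\end{tikzpicture}
\caption{The construction for $P_X=(0.1,0.15,0.5,0.25)$, $T=3$, $\alpha=0.6$, and $U=0.18$. The key is $(0,1,0,3)$. Messages $1,2,3$ produce tokens $2,3,4$, and only message $2$ is missed.}
\label{fig:rotation}
\end{figure}

\subsection{Example of the Construction}\label{sec:example}

Take $P_X=(0.01,0.04,0.95)$, $T=2$, and $\alpha=0.99$, the instance used in \cite[Section 7.1]{htn} to refute the scheme of \cite{he2025}. Here $J_1=[0,0.01)$, $J_2=[0.01,0.05)$, and $J_3=[0.05,0.545)$. Table~\ref{tab:example} lists the resulting scheme. Each message is missed with probability $0.005+0.45=0.455$, which is the optimal value. The false-alarm probabilities of the three tokens are $0.02$, $0.08$, and $0.99$.

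\begin{table}[htb]
\centering
\begin{tabular}{l||c|l||c|c}
Range of $U$ & Key $\zeta$ & $P_Z(\zeta)$ & $X_1$ & $X_2$\\ \hline\hline
$[0,0.01)$      & $(1,0,2)$ & $0.01$  & $1$ & $3$\\
$[0.01,0.045)$  & $(0,1,2)$ & $0.035$ & $2$ & $3$\\
$[0.045,0.05)$  & $(0,1,0)$ & $0.005$ & $2$ & $3^\dagger$\\
$[0.05,0.5)$    & $(0,0,1)$ & $0.45$  & $3$ & $3^\dagger$\\ \hline
$[0.5,0.51)$    & $(2,0,1)$ & $0.01$  & $3$ & $1$\\
$[0.51,0.545)$  & $(0,2,1)$ & $0.035$ & $3$ & $2$\\
$[0.545,0.55)$  & $(0,2,0)$ & $0.005$ & $3^\dagger$ & $2$\\
$[0.55,1)$      & $(0,0,2)$ & $0.45$  & $3^\dagger$ & $3$
\end{tabular}
\caption{An optimal scheme for $P_X=(0.01,0.04,0.95)$, $T=2$, $\alpha=0.99$. A dagger marks a decoding error.}
\label{tab:example}
\end{table}

\section{Discussion of the Construction}\label{sec:discussion}

\subsection{Comparison with Earlier Constructions}

Construction B, the shorter of the two in \cite{htn}, takes four steps.
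\begin{enumerate}
\item It characterizes the nonnegative combinations of $T$-hot vectors (binary vectors with $T$ ones) by a greedy algorithm, which needs an invariant and a termination proof \cite[Lemma 1]{htn}.
\item It spreads each $T$-hot vector over its $T!$ labelings and checks both marginals \cite[Proposition 4]{htn}.
\item It adds pseudo-tokens when $a$ is not such a combination \cite[Lemma 2]{htn}.
\item It returns the remaining mass to real tokens and verifies the constraints, with and without pseudo-tokens \cite[Proposition 9]{htn}.
\end{enumerate}
Construction A shares the first two steps, and then uses a layered allocation and a row-sum correction.

These steps arise because every nonzero key in \cite{htn} lists all $T$ messages, and because the matrices $P_m$ are assembled from pieces whose row sums must be made to agree. In \eqref{eq:scheme}, a key simply omits any message whose point misses the decoding intervals. That point still lies in a sampling interval, so no mass is left to place. The row sums agree because there is only one random key $Z$.

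The randomized decoder of \cite[Theorem 2]{he2026} requires, in our notation, $T\le N$ and $\sum_xa(x)\ge\alpha$. This excludes the example of Section~\ref{sec:example}. The attribution probability in \cite{li} corresponds to the endpoint $\alpha=1$, where the false-alarm constraint is vacuous. Suppressing the output of such a scheme with probability $1-\alpha$ would enforce the constraint, but the success probability would be only $\sum_x\min(\alpha/T,\alpha P_X(x))$. This is suboptimal whenever $0<\alpha<1$ and some token has $0<P_X(x)<1/T$. The intervals $J_x$ avoid the loss, since they trim only tokens of probability above $\alpha/T$.

\subsection{Size of the Key Set}

For $\alpha>0$, both constructions of \cite{htn} give positive probability to at least $T!$ keys, because they use every labeling of a support. The rotation needs only polynomially many keys, and their number can be bounded independently of the vocabulary size.

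\begin{prop}\label{prop:size}
In the scheme of Section~\ref{sec:construction}, at most $2NT$ keys have positive probability. For $\alpha>0$, there is also an optimal scheme with at most $2T(1+2T/\alpha)$ keys.
\end{prop}

Construction A has a feature that is not part of Theorem~\ref{thm:main}. Its keys lie in the \emph{reduced key set}, which consists of the zero vector and the vectors in $[0:T]^N$ that contain each of $1,\ldots,T$ exactly once. The rotation recovers this feature as well.

\begin{prop}\label{prop:reduced}
If $T\le N$, there is an optimal scheme with decoder $\gamma(x,\zeta)=\zeta_x$ that uses at most $NT+1$ keys, all from the reduced key set.
\end{prop}

The proofs are in Appendices~\ref{app:size} and~\ref{app:reduced}.

\subsection{Token Sequences and Limitations}

Theorem~\ref{thm:main} applies to texts of length $L$ by taking $\cX^L$ as the alphabet. In lexicographic order, the sampling interval of a text $x^L$ is its arithmetic-coding interval, with left endpoint
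\begin{align}
s_{x^L}=\sum_{i=1}^LP(x^{i-1})\sum_{y<x_i}P(y\mid x^{i-1}).
\end{align}
Suppose that $U$ itself is shared, that the decoder can evaluate the model on the same prompt, and that arithmetic is exact. The sampler then finds the interval containing $U_m$ from $L$ next-token distributions. The decoder computes $J_{x^L}$ from the same $L$ distributions and reaches the decision \eqref{eq:scheme}. Under these assumptions, the sequence-level optimum is attained without enumerating $\cX^L$.

Without access to the model, the decoder uses the vector $Z$, whose distribution depends on $P_X$, as in \cite{htn}. Neither version comes with a guarantee for edited text.

\section{Conclusion}\label{sec:conclusion}

The optimal miss-detection probability established in \cite{he2025,htn} follows from an averaging argument and one random rotation. The sampling intervals preserve the token distribution, and the decoding intervals, cut to length at most $\alpha/T$, determine both error probabilities. The same proof removes the assumption $T\le N$ and reduces the number of keys in use from factorial to polynomial in $T$.

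\appendix

\section{Proof of Proposition~\ref{prop:size}}\label{app:size}

Regard $[0,1)$ as a circle. For each pair $(x,m)$, the values of $U$ with $U_m\in J_x$ form a half-open arc. These $NT$ arcs have at most $2NT$ endpoints, which cut the circle into at most $2NT$ half-open pieces, and $Z$ is constant on each piece. This proves the first claim. If $J_x=I_x$ for all $x$, then neighboring intervals share their endpoints, and the count drops to $NT$.

For the second claim we group tokens, a device also used in \cite{he2026}. Start from singletons, and keep merging two groups as long as some pair has combined probability at most $\alpha/T$. A merge does not change the sum $\sum_G\min(\alpha/T,P_X(G))$ over the groups $G$. At the end, at most one group has probability at most $\alpha/(2T)$, so there are at most $1+2T/\alpha$ groups.

Apply Section~\ref{sec:construction} to the distribution of the groups. Once a group is selected, draw the token from $P_X$ conditioned on that group, using fresh randomness. Decode a token by decoding its group. The token marginal is $P_X$, while the key distribution, $\beta_0^*$, and all $\beta_m$ are those of the scheme on groups. The scheme is therefore optimal, and the first claim bounds its number of keys. \qed

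\section{Proof of Proposition~\ref{prop:reduced}}\label{app:reduced}

For $\alpha=0$ the zero key alone suffices, so let $\alpha>0$. Choose a vector $b$ with
\[
a(x)\le b(x)\le\tfrac{\alpha}{T}\quad\text{for all }x,\qquad S:=\sum_xb(x)\in[\alpha,1].
\]
If $\sum_xa(x)\ge\alpha$, take $b=a$. Otherwise, raise the entries of $a$ toward $\alpha/T$ until they sum to $\alpha$, which is possible because $N\ge T$.

Apply Section~\ref{sec:construction} to the distribution $b/S$ at false-alarm level $1$, and call the resulting distributions $P_m'$ and $P_Z'$. Since $b(x)/S\le1/T$, every decoding interval equals its sampling interval. Hence decoding is always correct, every key in use contains each message exactly once, and by Appendix~\ref{app:size} there are at most $NT$ such keys.

Let $P_Z=SP_Z'+(1-S)\delta_{\mathbf 0}$, where $\delta_{\mathbf 0}$ is the point mass at the zero key. By \eqref{eq:fa-exact}, the false-alarm probability of token $x$ under $P_Z$ is $S\cdot Tb(x)/S\le\alpha$. Next put
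\[
C_m(x,\zeta)=\frac{a(x)}{b(x)}\,S\,P_m'(x,\zeta),
\]
with $0/0=0$. This measure is supported on pairs that decode to $m$. Its token marginal is $a\le P_X$, and its key marginal $g_m$ satisfies $g_m\le SP_Z'\le P_Z$. The nonnegative vectors $P_X-a$ and $P_Z-g_m$ both have total mass $R=1-\sum_xa(x)$. Define
\[
P_m(x,\zeta)=C_m(x,\zeta)+\frac{\bigl(P_X(x)-a(x)\bigr)\bigl(P_Z(\zeta)-g_m(\zeta)\bigr)}{R},
\]
omitting the second term if $R=0$. Then $P_m$ has marginals $P_X$ and $P_Z$, and $\beta_m\le R$. By Theorem~\ref{thm:converse}, the scheme is optimal. \qed

\end{document}
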